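# When No-Free-Lunch Forces Blind Guessing in Pass/Fail Coevolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Service and Tauritz say that a solution concept and a candidate selection function satisfy the Weak No-Free-Lunch (NFL) property if all search heuristics perform alike under weak preference. They showed that the Bayes optimal selection function violates it for maximization over all test cases. We determine how far such results extend to other selection functions. Outcomes are pass/fail and, as in their framework, selection ignores the order of the evaluations.

For maximin with $n$ candidates and $m$ tests, where $6\le n\le m$, Weak NFL at a budget of $q$ evaluations forces exactly the performance of a blind guess if and only if $3\le q\le(n-2)m$. For maximization over all test cases with $m$ candidates and $m$ tests, Weak NFL at any budget $2\le q\le m^2-1$ limits the success probability to $1+O(\log^2m/m)$ times that of a blind guess. The two remaining budgets are true exceptions.

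## Categories and Subject Descriptors

G.1.6 [**Numerical Analysis**]: Optimization; F.2 [**Analysis of Algorithms and Problem Complexity**]

## General Terms

Theory

## Keywords

No Free Lunch, Coevolution, Candidate Selection, Weak Preference

## 1. INTRODUCTION

The NFL theorem says that, averaged over all objective functions, the choice of search algorithm does not matter [10]. In coevolution it can matter [11]. A coevolutionary algorithm has two parts. A search heuristic chooses the interactions to evaluate, and a candidate selection function turns the outcomes into an answer.

Service and Tauritz [8] fix the selection function and ask whether all heuristics then perform alike. If so, Weak NFL holds. Their Theorem 6.1 gives a free lunch for one selection function, the Bayes optimal rule. This leaves open whether some other rule could make real use of its data while being indifferent to how the data were collected.

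Our main contribution is to answer this question, with pass/fail outcomes, for both solution concepts that [8] identifies as having free lunches.

- **Maximin.** Let there be $n$ candidates and $m$ tests, with $6\le n\le m$. At budgets $3\le q\le(n-2)m$, every selection function either has a free lunch or performs exactly like a blind guess. At every other budget we construct a selection function that beats guessing and has no free lunch.
- **Maximization over all test cases.** Let $n=m$ be large. At every budget $2\le q\le m^2-1$, every selection function that beats guessing by more than a factor $1+O(\log^2m/m)$ has a free lunch.

The two concepts part ways near the full budget. For $n=m$ and $q\ge m^2-m/3$, a maximin selection function with no free lunch can beat guessing by a factor of about $m$ in finding a candidate that passes every test. Under maximization over all test cases, a single unevaluated interaction already removes essentially all of this advantage.

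Section 2 reviews earlier work. Sections 3 and 4 describe the solution concepts and the framework. Sections 5 and 6 prove the two theorems, and Section 7 concludes.

## 2. NO-FREE-LUNCH BACKGROUND

Wolpert and Macready [11] found the first coevolutionary free lunches, for maximin. Service and Tauritz [8] recast the question in terms of Ficici's weak preference relation [1], and later found free lunches in Pareto coevolution [9]. Service [7] continued the study of NFL at the level of solution concepts.

Popovici, Winston and Bucci [6] and Popovici and Winston [5] studied optimal selection functions, which they call output mechanisms, and their interplay with exploration. Popovici [4] related free lunches in co-optimization to those in supervised learning. Lehre and Lin [2] proved an NFL theorem for Nash equilibria in a different query model.

The closest results to ours are those of [8, 11], which exhibit free lunches for particular selection functions. We know of no earlier bound on the performance of all selection functions that satisfy Weak NFL. In Section 5 we symmetrize and then compare the roots of a polynomial with its degree, a general strategy that goes back to Minsky and Papert [3].

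## 3. SOLUTION CONCEPTS

An interaction function $g$ assigns 1 (pass) or 0 (fail) to each *cell* $(c,t)$, where $c$ is one of $n$ candidates and $t$ is one of $m$ tests. We draw $g$ uniformly at random. A candidate is *perfect* if it passes every test, which has probability $p=2^{-m}$. Let $J$ be the number of perfect candidates.

A *context* consists of a nonempty set of candidates and a nonempty set of tests. Candidate $\alpha$ is *weakly preferred* to $\beta$ if each context in which $\beta$ is a solution is strictly contained in one in which $\alpha$ is a solution [1, 8]. We then say that $\alpha$ *dominates* $\beta$. This relation defines the preference DAG of $g$.

### 3.1 Maximin

Here the solutions are the candidates whose worst outcome is largest.

LEMMA 3.1. *Under maximin, $\alpha$ dominates $\beta$ if and only if $\alpha$ is perfect and $\beta$ is not.*

PROOF. The full context has no strict superset. Hence a solution of the full problem is never dominated, and it dominates every non-solution. If $J=0$, all candidates are solutions. If $J>0$, the solutions are the perfect candidates. In that case, every imperfect candidate is a solution in the context consisting of all imperfect candidates and all tests, and none is a solution in a larger context. So no imperfect candidate dominates another. □

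### 3.2 Maximization Over All Test Cases

Here a solution must be at least as good as every other candidate on every test.

LEMMA 3.2. *Under maximization over all test cases, $\alpha$ dominates $\beta$ if and only if the set of tests passed by $\alpha$ strictly contains the set passed by $\beta$.*

PROOF. Suppose $\alpha$ dominates $\beta$. The context consisting of $\beta$ and all tests shows that $\alpha$ passes every test that $\beta$ does. If the two sets were equal, a maximal context in which $\beta$ is a solution would violate the definition.

Conversely, assume strict containment, and take a context in which $\beta$ is a solution. If $\alpha$ is absent, add it. If $\alpha$ is present, it agrees with $\beta$ on the context, so we can add a test passed by $\alpha$ and not by $\beta$. Either way $\alpha$ is a solution in a larger context. □

This DAG does not determine the solution set. Two candidates with outcomes $11,11$ and two with outcomes $10,01$ both give an edgeless graph. The proof of [8, Theorem 6.1] compares numbers of solutions returned, so it needs a further step to separate labeled DAGs. Our proofs work with the DAGs themselves.

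## 4. FRAMEWORK

### 4.1 Algorithm Model

A *sample* $s$ is an assignment of outcomes to some set of cells, and $|s|$ is the number of those cells. A *completion* of $s$ is an interaction function that agrees with it. A *heuristic* with budget $q$ adaptively evaluates exactly $q$ distinct cells. A *continuation* of $s$ adaptively extends $s$ to size $q$.

A *selection function* $A$ maps each sample $s$ of size $q$ to a probability distribution $A(\cdot\mid s)$ on the candidates. As required in [8], it does not see the order of the evaluations. We allow randomization, which is needed to break ties impartially. Our upper bounds do not assume that $A$ ignores the names of individuals, but all our examples do ignore them.

The *blind guess* selects a candidate uniformly at random. The *gain* of an algorithm is its probability of selecting a perfect candidate, divided by $p$. The blind guess has gain 1.

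### 4.2 No-Free-Lunch Definition

The *type* of a run is the isomorphism class of the preference DAG with the selected node labeled. Performance metrics are functions of the type.

DEFINITION 4.1 (WEAK NFL). *$A$ satisfies Weak NFL at budget $q$ if the distribution of the type is the same for all heuristics with budget $q$. Otherwise $A$ has a free lunch at that budget.*

For deterministic $A$, this is the bijection condition of [8, Definition 5.2], taken one budget at a time.

LEMMA 4.2 (CONDITIONING). *If $A$ satisfies Weak NFL at budget $q$ and $|s|\le q$, then the distribution of the type given $s$ is the same for all continuations of $s$.*

PROOF. Given two continuations, form two heuristics that first evaluate the cells of $s$. If the outcomes match $s$, they follow the respective continuations. Otherwise they follow a common one. Their type distributions differ by $2^{-|s|}$ times the difference of the two conditional distributions. □

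When proving upper bounds we may assume that $A$ is *symmetric* under renaming the candidates. Indeed, we can rename them at random, apply $A$, and undo the renaming. This amounts to running a renamed heuristic on a renamed function. Under Weak NFL, the type distribution is unchanged.

### 4.3 A Performance Polynomial

A candidate is *alive* in $s$ if $s$ records no failure for it. Its *level* is then its number of recorded passes. Put $L_c=2^i$ if $c$ is alive at level $i$, and $L_c=0$ if $c$ is not alive. Thus $\Pr(c\text{ is perfect}\mid s)=pL_c$.

For a continuation $h$ of $s$, define a polynomial in $v$ by

$$\Psi^h(s)=p^{-1}\,E\big[\mathbf 1\{\text{selected candidate is perfect}\}\,(1+v/p)^{J-1}\ \big|\ s\big].$$

When $|s|=q$, independence of the candidates gives

$$\Psi(s)=\sum_cA(c\mid s)\,B_c(s),\qquad B_c(s)=L_c\prod_{d\ne c}(1+vL_d).\tag{1}$$

In general, $\Psi^h(s)$ is the average of (1) over the samples that $h$ produces.

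LEMMA 4.3. *For every selection function:*

*(a) the degree of $\Psi^h(s)$ is less than the number of alive candidates in $s$, and $\Psi^h(s)=0$ if there are none;*

*(b) if $j\ge1$ candidates are alive at level $i$ and $h$ never evaluates them, then $(1+2^iv)^{j-1}$ divides $\Psi^h(s)$;*

*(c) the constant term of $\Psi^h(\emptyset)$ is the gain, and its coefficient of $v^{n-1}$ is 1.*

PROOF. Parts (a) and (b) hold for each $B_c$ at each final sample, since the product in $B_c$ omits only one factor. Part (c) follows from the definition and $\Pr(J=n)=p^n$. □

The blind guess has $\Psi^h(\emptyset)=(1+v)^{n-1}$.

## 5. ANALYSIS OF MAXIMIN

THEOREM 5.1 (MAXIMIN). *Let outcomes be pass/fail, and let $6\le n\le m$ and $1\le q\le nm$.*

*(a) If $3\le q\le(n-2)m$, every selection function satisfying Weak NFL at budget $q$ has the same type distribution as the blind guess.*

*(b) For every other $q$, some selection function satisfies Weak NFL at budget $q$ and has gain greater than 1.*

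*(c) If $n=m$ and $q\ge m^2-m/3$, the gain in (b) can be made $(1-o(1))m$ as $m\to\infty$.*

No algorithm has gain above $n$, so (c) is asymptotically optimal.

By Lemma 3.1, the type records $J$ and whether the selected candidate is perfect, except that $J=0$ and $J=n$ give the same type. The distribution of $J$ does not depend on the algorithm. Hence $\Psi^h(\emptyset)$ and the type distribution determine each other, and Weak NFL holds exactly when $\Psi^h(\emptyset)$ is independent of $h$.

In that case Lemma 4.2 lets us write $\Psi(s)$ without naming a continuation. If $|s|<q$, then $\Psi(s)$ is the average of its values over the two outcomes of any unseen cell. Each $B_c$ has the same averaging property.

For part (a), we take $A$ symmetric and show that $\Psi(\emptyset)=(1+v)^{n-1}$. Write $r=\lceil q/m\rceil$ and $k=nm-q$.

### 5.1 Small Budgets

We state this argument for general $r$, since Section 6 will reuse it. Put $\nu=r+2$ and $D=2r+2$.

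LEMMA 5.2. *Suppose real polynomials $\psi_0,\dots,\psi_\nu$ satisfy $\deg\psi_a\le r+a$ and*

$$(1+v)^r\mid\psi_0,\qquad(1+v)^{r+1}\mid\psi_0+\psi_1,$$

*and, for $2\le a\le\nu$,*

$$(1+v)^{r+2}\mid\psi_{a-2}+2\psi_{a-1}+\psi_a,\qquad(1+2v)^{a-1}\mid\psi_a.$$

*Then $\sum_a\binom\nu a\psi_a$ is a scalar multiple of $(1+v)^D$.*

PROOF. The two sequences

$$(1+v)^r(1+2v)^a\qquad\text{and}\qquad a(1+v)^{r+1}(1+2v)^{a-1}$$

satisfy both the hypotheses and the conclusion, because $1+(1+2v)=2(1+v)$. Subtract a multiple of the first to make $\psi_0=0$. Then subtract a multiple of the second to make $\psi_1=0$. If $a\ge2$ is the first index with $\psi_a\neq0$, then $\psi_a$ is divisible by $(1+v)^{r+2}(1+2v)^{a-1}$. This divisor has degree $r+a+1$, a contradiction. □

Assume $\nu\le q$ and $D<n$. Fix $D$ candidates, and use only continuations confined to them. By Lemma 4.3(b),

$$\psi^h(s)=\Psi^h(s)/(1+v)^{n-D-1}$$

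is a polynomial of degree at most $D$. Let $s_a$ record the outcomes of $\nu$ of these candidates on one test, with $a$ passes. Any $r$ candidates have enough cells to absorb the budget, so Lemma 4.3 gives the following.

- **(W1)** Every $h$ has $\deg\psi^h(s_a)\le r+a$.
- **(W2)** For $a\ge1$, some $h$ has $(1+2v)^{a-1}\mid\psi^h(s_a)$. It evaluates only the other $r$ fixed candidates.
- **(W3)** If $s$ is obtained from $s_a$ by erasing $i\le2$ cells, some $h$ has $(1+v)^{r+i}\mid\psi^h(s)$. It evaluates only the $\nu-i$ candidates that appear in $s$.

PROOF OF THEOREM 5.1(a) FOR $q\le m$. Here $r=1$, $\nu=3\le q$ and $D=4<n$. By Weak NFL and symmetry, $\psi_a=\psi^h(s_a)$ depends only on $a$. Statements (W1)–(W3) and the averaging property give the hypotheses of Lemma 5.2. Therefore $\Psi(\emptyset)$ is a scalar multiple of $(1+v)^{n-1}$, and the scalar is 1 by Lemma 4.3(c). □

### 5.2 Large Budgets

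PROOF OF THEOREM 5.1(a) FOR $q>m$. Now $2\le r\le n-2$ and $k\ge2m$. Put

$$\tau=\lfloor q/n\rfloor,\qquad\mu_i=\lfloor k/(m-i)\rfloor\quad(0\le i\le\tau).$$

Then $1\le r-1\le\tau\le m-2$ and $\mu_i\ge n-r\ge2$. A continuation can avoid any $j\le\mu_i$ candidates at level $i$, since they have at most $k$ unseen cells. By Lemma 4.3(b), $\Psi(s)$ is divisible by $(1+2^iv)^{j-1}$ whenever $s$ has $j$ such candidates.

Call a sample a *table* if it consists of all cells of the first $\tau$ tests. Let $T$ be the set of these tests.

*Step 1: $\Psi$ is constant on tables with exactly one alive candidate.* Fix the outcomes of all but two candidates so that none of those $n-2$ is alive. Let $F(x,y)$ be the value of $\Psi$ when the remaining two have pass sets $x,y\subseteq T$. By Lemma 4.3(a) and symmetry:

- $F(x,y)=0$ if $x,y\ne T$;
- $F(T,y)=F(y,T)$ is a scalar $f(y)$ if $y\ne T$;
- $F(T,T)$ has degree at most 1.

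The last polynomial is divisible by $1+2^\tau v$, so write $F(T,T)=2\gamma(1+2^\tau v)$.

Take $S\subsetneq T$ with $|S|=i$, and consider the sample in which the two candidates are seen only on $S$, where both pass. Its polynomial vanishes at $v=-2^{-i}$. By averaging,

$$2\gamma(1-2^{\tau-i})+2\sum_{S\subseteq y\subsetneq T}f(y)=0,\qquad\text{that is,}\qquad\sum_{S\subseteq y\subsetneq T}(f(y)-\gamma)=0.$$

Downward induction on $|S|$ gives $f\equiv\gamma$. So we can change the outcomes of any one non-alive candidate, keeping it non-alive, without changing $\Psi$. With symmetry, this proves Step 1. Write the constant as $\kappa2^\tau$.

*Step 2: for $2\le a\le n$,*

$$\sum_{i=0}^{\tau}\big(\min(a,\mu_i)-1\big)\ge a.\tag{2}$$

If some $\mu_i\ge a$, its term is $a-1$, and another term is at least 1. Otherwise the sum is $\sum_i(\mu_i-1)$. The terms with $i<\tau$ contribute at least $(r-1)(n-r-1)\ge n-3$, so it suffices to show $\mu_\tau\ge4$.

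Put $u=m-\tau=\lceil k/n\rceil$, and recall that $k\ge2n$. If $u=2$, then $k=2n$ and $\mu_\tau=n$. If $u\ge3$, then $k/u>n(u-1)/u\ge2n/3\ge4$. This proves (2).

*Step 3: $G=\Psi-\kappa\sum_cB_c$ vanishes on all tables.* The polynomial $G$ has the same averaging, degree and divisibility properties as $\Psi$. By Step 1, it vanishes on tables with at most one alive candidate. Suppose it does not vanish on all tables. Choose a table $x$ with $G(x)\ne0$ whose number $a\ge2$ of alive candidates is smallest.

For $0\le i\le\tau$, choose $j=\min(a,\mu_i)$ alive candidates and erase their cells beyond the first $i$. Any way of refilling these cells, other than $x$, has fewer than $a$ alive candidates. So $G$ at the erased sample is a positive multiple of $G(x)$, and $(1+2^iv)^{j-1}$ divides $G(x)$. These divisors are coprime for different $i$. By (2), their degrees sum to at least $a$. This contradicts $\deg G(x)<a$.

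Averaging over tables gives $\Psi(\emptyset)=\kappa n(1+v)^{n-1}$, and Lemma 4.3(c) gives $\kappa n=1$. □

### 5.3 The Exceptional Budgets

PROOF OF THEOREM 5.1(b) AND (c). For $q=1$, select the evaluated candidate if it passed, and a random other candidate otherwise. All heuristics are equivalent by symmetry, and the gain is $3/2$.

For $q=2$, use the following rule.

- If two different candidates were evaluated, select the better one, breaking ties at random.
- If one candidate was evaluated twice and passed both times, select it with probability $2/3$.
- In all remaining cases, select a random unevaluated candidate.

By (1), the values of $\Psi/(1+v)^{n-2}$ are:

| Evaluated | Two passes | One pass | No pass |
|---|---|---|---|
| Two candidates | $2+4v$ | $2$ | $0$ |
| One candidate | $3+4v$ | $1$ | $1$ |

After an initial pass, both rows average to $2+2v$. After an initial failure, both average to 1. So every heuristic has $\Psi^h(\emptyset)=(3/2+v)(1+v)^{n-2}$. Weak NFL holds with gain $3/2$.

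Now let $k<2m$. Let $\mathcal E$ be the event that one candidate is perfect and each of the others fails more than $k/2$ tests. It has positive probability. On samples with $\Pr(\mathcal E\mid s)=0$, guess blindly.

Otherwise, let $c$ be the perfect candidate in some completion in $\mathcal E$. Any other alive candidate $d$ has more than $k/2$ unseen cells. So there is at most one such $d$, and it satisfies $L_d\le L_c/2$. In particular, $s$ determines $c$, and $\Pr(\mathcal E\mid s)\le pL_c$. If there is no such $d$, choose $d\ne c$ at random, so that $L_d=0$.

Starting from the uniform distribution, move probability

$$\frac{\Pr(\mathcal E\mid s)}{2np\,(L_c-L_d)}\le\frac1n$$

from $d$ to $c$. All candidates other than $c$ and $d$ are non-alive, so $B_c-B_d=L_c-L_d$. The move therefore adds $\Pr(\mathcal E\mid s)/(2np)$ to $\Psi(s)$. Every heuristic then has

$$\Psi^h(\emptyset)=(1+v)^{n-1}+\frac{\Pr(\mathcal E)}{2np},$$

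which proves (b).

For (c), redefine $\mathcal E$ with $k$ in place of $k/2$. Now $c$ is the only alive candidate. Move total probability $(1-1/m)\Pr(\mathcal E\mid s)/(pL_c)$ to $c$, taking it evenly from the others. As before, Weak NFL holds, and the gain is $1+(1-1/m)\Pr(\mathcal E)/p$. For $k\le m/3$, Hoeffding's inequality gives $\Pr(\mathcal E)\ge mp(1-me^{-m/18})$. □

## 6. ANALYSIS OF MAXIMIZATION OVER ALL TEST CASES

THEOREM 6.1 (MAXIMIZATION OVER ALL TEST CASES). *There is an absolute constant $C$ such that the following holds for all sufficiently large $m$. Let there be $m$ candidates and $m$ pass/fail tests, and let $2\le q\le m^2-1$. If $A$ satisfies Weak NFL at budget $q$, then under every heuristic it returns a solution with probability at most*

$$1+C\,\frac{\log^2m}{m}$$

*times that of the blind guess.*

Call a node *greatest* if it dominates all others, and *least* if all others dominate it. A fixed candidate is a solution with probability $(1/2+p)^m=p+O(mp^2)$. So, outside an event of probability $O(m^2p^2)$, being a solution, being perfect and being greatest coincide. The probability of selecting a greatest node depends only on the type distribution. It therefore suffices to take $A$ symmetric and to bound its gain under one heuristic of our choice.

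Set

$$w=\lceil18\ln m\rceil,\qquad b=w(w+1)+1,\qquad Q=(w+b+2)m.$$

We treat $3\le q<Q$, then $q=2$, and finally $q\ge Q$.

### 6.1 Small Budgets

For $3\le q<Q$ we use the setting of Section 5.1, with $D=O(\log^2m)$. The DAG no longer determines $\Psi$, but it nearly determines the low coefficients.

A *cap* is a nonempty proper set of mutually incomparable nodes, each of which dominates every node outside the set. A DAG has at most one cap, since a cap is the set of undominated nodes. If $0<J<m$, the perfect candidates form the cap.

LEMMA 6.2. *Let $|s|\le\nu$ and $1\le j\le D+1$. Under any continuation $h$, the coefficient of $v^{j-1}$ in $\Psi^h(s)$ is within $p\,m^{O(D)}$ of*

$$p^{-j}\Pr(\text{the selected node lies in a cap of size }j\mid s).$$

PROOF. The coefficient is $p^{-j}$ times the conditional expectation of $\mathbf 1\{\text{selected is perfect}\}\binom{J-1}{j-1}$. This variable equals the indicator of the stated event unless $J>j$, or $J=0$ and there is a cap of size $j$.

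Without conditioning, the first case contributes at most

$$(j+1)\,E\binom J{j+1}\le(j+1)m^{j+1}p^{j+1}.$$

In the second case, each test is passed by the whole cap or failed by its whole complement, and the latter happens at least once. This has probability at most

$$m^{j+1}\,2^{j-m}\,(2^{-j}+2^{j-m})^{m-1}\le p^{j+1}m^{O(D)}.$$

Conditioning on $s$ multiplies these bounds by at most $2^\nu$. □

PROOF OF THEOREM 6.1 FOR $3\le q<Q$. By Lemmas 4.2 and 6.2, changing the continuation changes each of the first $D+1$ coefficients of $\Psi^h(s)$ by at most $p\,m^{O(D)}$. These coefficients determine $\psi^h(s)$, through multiplication by the power series $(1+v)^{-(m-D-1)}$. The coefficients of this series up to degree $D$ are at most $m^D$ in absolute value. So all coefficients of $\psi^h(s)$ are independent of $h$ up to $p\,m^{O(D)}$.

For each $a$, fix one continuation of $s_a$ and call its polynomial $\psi_a$. By symmetry, we may use the same polynomial for every arrangement of the $a$ passes.

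The hypotheses of Lemma 5.2 form a homogeneous linear system in the $O(D^2)$ coefficients of the $\psi_a$. To write it down, express divisibility by the vanishing of derivatives at $-1$ or $-1/2$, and clear denominators. The entries are then integers of size $m^{O(D)}$. By (W1)–(W3) and averaging, our polynomials satisfy each equation up to $p\,m^{O(D)}$.

Let $\Lambda$ be the constant term of $\sum_a\binom\nu a\psi_a$ minus its coefficient of $v^D$. By Lemma 5.2, this integer linear form vanishes on all exact solutions. It is therefore a linear combination of $O(D^2)$ independent equations of the system. By Cramer's rule, the multipliers have size at most $m^{O(D^3)}$. Hence

$$|\Lambda|\le p\,m^{O(D^3)}=2^{-m+O(\log^7m)}.$$

Finally, $2^{-\nu}\sum_a\binom\nu a\psi_a=\psi^h(\emptyset)$ for the heuristic $h$ that evaluates the $\nu$ cells and then follows the chosen continuations. By Lemma 4.3(c), its gain is $1+2^{-\nu}\Lambda$. □

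### 6.2 Two Evaluations

The rule of Section 5.3 shows that perfect candidates alone cannot settle $q=2$. We also use *null* candidates, which fail every test. Let $J'$ be their number, and put $L'_d=p^{-1}\Pr(d\text{ is null}\mid s)$.

PROOF OF THEOREM 6.1 FOR $q=2$. Consider

$$Z=\mathbf 1\{\text{selected is perfect}\}\,\big(p^{-2}(J-1+J')-2(m-1)p^{-1}\big).$$

We claim that, given one cell, its expectation is independent of the continuation up to $\eta=p\,m^{O(1)}$. The proof of Lemma 6.2 with $j=1,2$ handles all terms except the one containing $J'$.

For that term, compare $\mathbf 1\{\text{selected is perfect}\}J'$ with the indicator that the selected node is greatest and a least node exists. They can differ in only two cases. The first is $J,J'\ge1$ with $J+J'\ge3$, which has probability $O(m^3p^3)$. The second is that a greatest and a least node agree on some test, and then all candidates agree on it. This has probability at most $m^2((1/4+2p)^m-4^{-m})=O(m^3p^3)$. Since $J'\le m$, the claim follows.

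On a sample of size two,

$$E[Z\mid s]=\sum_cA(c\mid s)\,L_c\sum_{d\ne c}(L_d+L'_d-2).$$

A candidate with at most one seen cell has $L_d+L'_d=2$. So the expectation is zero whenever two different candidates are evaluated.

Now fix a candidate and two tests. Let $\beta_{xy}$ be the probability of selecting a different candidate when the outcomes are $x,y$. The expectation is $2\beta_{xy}$ if $x=y$, and $-2\beta_{xy}$ otherwise. Condition on either one of the two cells, and compare evaluating the other with evaluating a new candidate. This shows that all four $\beta_{xy}$ agree up to $O(\eta)$. The heuristic that evaluates these two cells thus has gain

$$\tfrac14\big(4(1-\beta_{11})+\beta_{11}+\beta_{10}+\beta_{01}+\beta_{00}\big)=1+O(\eta).\qquad\square$$

### 6.3 Large Budgets

Let $Q\le q<m^2$. We will show that a perfect candidate can be turned into an ordinary one with almost no change in its chance of being selected.

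Call $c$ *recognizable* at $s$ if every isomorphism between the DAGs of two completions of $s$ maps $c$ to itself. Given $s$, the event that $c$ is selected then depends only on the type. By Lemma 4.2, its probability $W_c(s)$ does not depend on the continuation. Call an unseen cell $e$ *visible* at $s$ if completions that differ at $e$ never have isomorphic DAGs.

LEMMA 6.3 (PIVOT). *If $|s|<q$, $c$ is recognizable at $s$, and $e$ is visible at $s$, then*

$$W_c(s,e{=}0)=W_c(s,e{=}1)=W_c(s).$$

PROOF. Given $s$, the event that $c$ is selected and $g(e)=y$ depends only on the type. Since $q<m^2$, some continuation never evaluates $e$. It gives this event probability $W_c(s)/2$. A continuation that evaluates $e$ first gives it probability $W_c(s,e{=}y)/2$. These are equal by Lemma 4.2. □

Call the first $w$ tests *code tests*. A candidate's *code* is the set of code tests that it passes. An assignment $X$ of codes to all candidates is *good* if:

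1. the codes are pairwise incomparable, and each contains at least two code tests and omits at least two;
2. each code test has at least $m/3$ passes and at least $m/3$ failures, and any two code tests differ on at least $m/3$ candidates.

By a union bound and Hoeffding's inequality, a random $X$ fails to be good with probability at most

$$m^2(3/4)^w+2m(w+1)2^{-w}+O(w^2e^{-m/18})=O(m^{-3}).$$

Let $X^c$ be the sample obtained from $X$ by making $c$ pass all $m$ tests, overwriting its code. If $X$ is good, $c$ is greatest in every completion of $X^c$, so it is recognizable. Put $\varepsilon=2^{-m/2}$.

LEMMA 6.4. *If $X$ is good, then $\displaystyle\sum_cW_c(X^c)\le\frac{m}{m-b}\,(1+2m^2\varepsilon)$.*

PROOF. Designate any $b$ candidates as *spare*, and call the rest *ordinary*. Define a sample $s^*$ as follows.

- Ordinary candidates are seen only on the code tests, with their codes from $X$.
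- For each $1\le i\le w$, there are $2i$ spare candidates, the *markers* of $i$, that pass code test $i$ and fail all other tests.
- The last spare candidate, the *probe*, fails every test.

Fix an ordinary $c$. We transform $X^c$ into $s^*$ in two stages. Every sample used lies within the code tests, the spare candidates, the candidate $c$, and one further test. Its size is therefore at most $Q$.

*Stage 1: install the markers and the probe.* Throughout this stage, $c$ is fully seen and fails at most one test. The other ordinary candidates keep their codes. Each spare code is either a subset of its original code or a singleton. By property 1, a candidate other than $c$ can then dominate only spare candidates, and so dominates at most $b$ nodes.

Call a fully seen test $t$ *mixed* if, among the ordinary candidates other than $c$, more than $b$ fail it and at least one passes it. Suppose $t$ is mixed and $c$ passes all other tests. If $c$ passes $t$, it dominates all $m-1$ other nodes. If $c$ fails $t$, it dominates exactly the other candidates that fail $t$, whose number is strictly between $b$ and $m-1$.

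Thus $c$ is the only node that dominates more than $b$ others. The number it dominates reveals the cell $(c,t)$. When $c$ fails $t$, that number also reveals any one erased cell $(d,t)$, provided both of its values keep $t$ mixed and respect the conditions of this stage. So three uses of Lemma 6.3 flip $(d,t)$ without changing $W_c$: set $(c,t)$ to 0, flip $(d,t)$, and set $(c,t)$ back to 1.

Code tests are mixed by property 2. We can therefore clear each spare code and then give it its required value, without changing $W_c$.

Next take a non-code test $t$, so far seen only at $c$. Its mixed fillings are connected by single flips through mixed fillings, so they all have the same value of $W_c$. For large $m$, a random filling is non-mixed with probability at most $\varepsilon$. This probability is the same if we require all spare candidates to fail $t$. By averaging, recording that they all fail $t$ changes $W_c$ by at most $\varepsilon$. Do this for each non-code test.

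*Stage 2: make $c$ ordinary.* Throughout this stage, the markers are fixed and the code of $c$ contains its original code. The other ordinary candidates keep their codes. The probe is either null or passes exactly one non-code test.

In every completion, a spare node dominates at most one node, while an ordinary node dominates at least two. So isomorphisms preserve the two classes. Group the spare nodes according to the set of ordinary nodes that dominate them. By property 2, markers of different tests lie in different groups. The group of test $i$ has size $2i$, or $2i+1$ if the probe joins it. The probe's group is the only one of odd size.

It follows that isomorphisms preserve the code of each ordinary node, as well as the number of ordinary nodes that dominate the probe. Moreover, $c$ is the only ordinary node whose code contains the original code of $c$. So $c$ is recognizable.

For a non-code test $t$, fill in the cells of the other ordinary candidates at random. With probability at least $1-\varepsilon$, one of them fails. In that case, the number of ordinary nodes above the probe reveals whether the probe passes $t$. If the probe does pass $t$, the same number reveals $(c,t)$. Three uses of Lemma 6.3 thus flip $(c,t)$ without changing $W_c$: let the probe pass $t$, flip $(c,t)$, and restore the probe.

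By averaging, erasing $(c,t)$ changes $W_c$ by at most $\varepsilon$. Do this for each non-code test. Then lower the code of $c$ to its original value, one cell at a time. These cells are visible, so $W_c$ does not change.

We have reached $s^*$ and shown that $W_c(X^c)\le W_c(s^*)+2m\varepsilon$. The sample $s^*$ does not depend on $c$, so the probabilities $W_c(s^*)$ sum to at most 1. Hence

$$\sum_{c\text{ ordinary}}W_c(X^c)\le1+2m^2\varepsilon.$$

Averaging over the choice of spare candidates proves the lemma. □

PROOF OF THEOREM 6.1 FOR $q\ge Q$. Consider a heuristic that first evaluates all cells of the code tests. If exactly one candidate passes them all, it next evaluates that candidate's remaining cells. It then continues arbitrarily.

Given that $c$ is perfect, the codes are distributed as a random $X$ with the code of $c$ overwritten. If $X$ is good, the heuristic reaches $X^c$ and then selects $c$ with probability $W_c(X^c)$. Summing over $c$ and applying Lemma 6.4, the gain is at most

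$$\frac m{m-b}\,(1+2m^2\varepsilon)+m\cdot O(m^{-3})=1+O\!\left(\frac{\log^2m}{m}\right).\qquad\square$$

### 6.4 Consequences and Sharpness

COROLLARY 6.5. *For all large $m$, with $m$ candidates and $m$ pass/fail tests, the Bayes optimal selection function for maximization over all test cases has a free lunch at every budget $2\le q\le m^2-1$.*

PROOF. The Bayes rule selects a candidate most likely to be a solution. It therefore does at least as well as applying the one-evaluation rule of Section 5.3 to the first outcome. That rule beats guessing by a factor $3/2-o(1)$, so Theorem 6.1 applies. □

The case $q=m$ recovers [8, Theorem 6.1] for large $m$, at the level of labeled DAGs.

The range of budgets in Theorem 6.1 cannot be enlarged. At $q=1$ and $q=m^2$, every selection function that ignores names satisfies Weak NFL, and gains of $3/2$ and $(1-o(1))m$ are attainable.

The assumption from [8] that selection ignores order is also necessary, for both of our theorems. A rule that can identify the first evaluation may discard all the others. It then has gain $3/2$, and its type distribution is the same under every heuristic.

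## 7. CONCLUSIONS & FUTURE WORK

In the pass/fail settings studied here, free lunches are not a peculiarity of the Bayes rule. Outside the exceptional budgets, a selection function that is indifferent to the search heuristic has no advantage over guessing. This holds exactly for maximin with $6\le n\le m$, and asymptotically for maximization over all test cases with $n=m$. In both cases we have identified all of the exceptional budgets.

Several questions remain. We do not know whether the factor $1+O(\log^2m/m)$ in Theorem 6.1 can be replaced by 1. Our theorems show that free lunches exist, but do not bound their size from below. Larger outcome sets and maximization of expected utility also remain open, since our proofs rely on the explicit preference DAGs of Section 3.
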